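# A Sharp Threshold for Structured Index Coding with Two Unequal Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $\overline{(a_1,a_2)}_z$ index coding problem, in which each of $K$ users on a ring wants two files. It is the building block of the multi-access coded caching scheme of Kota and Karamchandani. Its optimal rate is at least $n=a_1+a_2+2$, and equality was known when $n$ divides $K$ or $a_2=0$. We ask for which $K$ equality holds. For $a_1>a_2$, the least $K_0$ such that it holds for all $K\ge K_0$ is $n^2/(2(a_1-a_2))+O(n)$. More precisely, let $Q=(a_2+1)/(a_1-a_2)$, and let $\theta$ be the distance from $2K/n$ to the nearest integer. A scalar binary code has rate $n$ if $\theta=0$ or $K/n\ge Q+32$. A vector binary code has rate $n$ if $K/n\ge(1-\theta)Q+O((Q+1)^{2/3})$. If $\theta>0$ and $K/n<(1-\theta)Q-5$, the optimal rate exceeds $n$, even for nonlinear codes. We apply these results to the rate lost in multi-access coded caching by splitting the delivery into such blocks.

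## I. Introduction

Coded caching [1] uses content stored near the users to shorten a later broadcast. In the multi-access coded caching (MACC) problem [2], $K$ users and $K$ caches lie on a ring, and every user reads $L$ consecutive caches. The consecutive cyclic placement [3] needs only $K$ subfiles per file. Kota and Karamchandani [4] observed that its delivery problem is a union of $\overline{(a_1,a_2)}_z$ index coding problems (ICPs), a family introduced in [5], and they coded each one separately.

The optimal rate of this ICP is at least $n=a_1+a_2+2$. When $a_2>0$, the upper bounds in [4], [5] meet this value only if $n$ divides $K$. Wan, Wei, Cheng and Caire [6] recently found the optimal rate of the entire delivery problem, with no divisibility condition. Their code mixes all the blocks, so it does not give the rate of a single block. This suggests a question that we have not seen asked: *is the divisibility condition a property of the block, or only of the known codes?*

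For unequal gaps $a_1>a_2$, the answer depends on the length of the ring. Our contributions are as follows.

- We determine the optimal rate for all $K$ above an explicit bound, using scalar binary codes.
- We prove a converse for arbitrary codes, which shows that this bound on $K$ is best possible up to an additive $O(n)$.
- For each residue of $K$ modulo $n$, we locate the transition up to a factor $1+o(1)$ as $(a_2+1)/(a_1-a_2)\to\infty$.
- We give nearly matching conditions under which the block-by-block delivery of [4] can and cannot reach the rate of [6].

A single column of the ICP is the neighboring interference problem, studied for infinite $K$ in [7] and for special finite parameters in [8], [9]. Our codes use the alignment of the two columns from [4], [5], together with nearest-neighbor circuits of Kutin, Moulton and Smithline [10]. Our converse combines alignment chains [7] with an idea from the index theory of cellular automata: a shallow local circuit cannot move information around a ring with nonzero net flow [11], [12].

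Sections II and III give the notation, the setting and earlier results. Section IV collects preliminaries, Section V describes the codes, and Section VI states the results. Section VII concludes. The proofs are in the Appendix.

## II. Notations

- $[u,v)$, $(u,v)$ and $[u,v]$ denote intervals of integers, and $x_{[u,v)}=\{x_j:u\le j<v\}$. User and file indices in an ICP are read modulo $K$.
- For integers $a_1\ge a_2\ge0$ and $z\ge1$, put
$$a=a_1+1,\quad b=a_2+1,\quad n=a+b,\quad \delta=a-b,\quad K=n+z-1.$$
- $m=K/n\ge1$, which need not be an integer.
- $\theta\in[0,1/2]$ is the distance from $2m$ to the nearest integer.
- $Q=b/\delta$ when $\delta>0$.
- All constants in $O(\cdot)$ are absolute.

## III. Setting

In the $\overline{(a_1,a_2)}_z$-ICP, a server holds $2K$ independent uniform files $x_k,y_k$ of one unit each. User $k$ wants $x_k$ and $y_k$. It knows every file except
$$x_j,\ j\in(k-b,k+a),\qquad\text{and}\qquad y_j,\ j\in(k-a,k+b).$$
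The rate of a code is the length of its broadcast in units. Let $\overline R^*=\overline R^*(a,b,K)$ be the infimum of the rate over all file sizes and all zero-error codes, linear or not. A binary linear code is *scalar* if it works with one-bit files.

In the MACC problem, the server has $N\ge K$ files and each cache stores $iN/K$ units, where $i\ge1$ is an integer and $K-iL\ge2$. Under the consecutive cyclic placement, each of the $K$ subfiles of a file is available to a different run of $iL$ consecutive users. Put $n=K-iL+1$. For distinct demands, the missing subfiles split into the following *blocks* [4]:

- one copy of the above ICP with $(a,b)=(n-j,j)$ for each $1\le j<n/2$;
- for even $n$, a middle column, which consists of the files $x_k$ alone with $a=b=n/2$.

Let $R_{\rm pair}$ be the sum of the optimal rates of the blocks, divided by $K$. This is the best rate obtainable by coding the blocks separately.

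### A. Previous Results

**Proposition 1** ([5, Theorems 1, 2, 5 and Corollary 4]). *We have $n\le\overline R^*\le\min\{n+a_2,K\}$. Moreover, $\overline R^*=n$ if $n\mid K$ or $a_2=0$.*

**Proposition 2** ([4, Section IV]). *Every divisor of $K$ that is at least $n$ is an upper bound on $\overline R^*$. Also,*
$$\overline R^*\le\frac{\min\{\lfloor m\rfloor n+a_2,\ K\}}{\lfloor m\rfloor}.$$

The next result is [6, Theorem 1] with $t=1$ and access degree $iL$, which gives the users the same side information as above.

**Proposition 3** ([6]). *The optimal worst-case MACC rate under the consecutive cyclic placement is $R_{\rm s}=n(n-1)/(2K)$.*

## IV. Index Coding Problem – Preliminaries

Scaling $(a,b,K)$ leaves $m$, $\theta$ and $Q$ unchanged. The following lemma therefore lets us clear denominators.

**Lemma 1.** *For every positive integer $t$, $\overline R^*(ta,tb,tK)=t\,\overline R^*(a,b,K)$. A scalar binary code of rate $tR$ for $(ta,tb,tK)$ gives a vector binary code of rate $R$ for $(a,b,K)$.*

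For the converse we use the standard polymatroid of an index code [8], [13]. Let $X$ be the broadcast of a code of rate $R$. For a set $S$ of files, put
$$g(S)=H(X\mid\text{all files outside }S),$$
measured in units. This function has two properties.

- **(G1)** It is nondecreasing and submodular, and $0\le g(S)\le\min\{|S|,R\}$.
- **(G2)** If some user wants $f\in S$ and knows no file of $S$, then $g(S)=g(S\setminus\{f\})+1$.

We write $g(S\mid S')=g(S\cup S')-g(S')$. This quantity obeys the chain rule and is nonincreasing in $S'$.

## V. Our Policy

We build the encoding vectors with $n$ registers, indexed by $\mathbb Z_n$, each holding a vector in $\mathbb F_2^n$. Two registers are *adjacent* if their difference modulo $n$ lies in $[b,a]$. This relation is symmetric because $a+b=n$. At step $k=0,1,2,\dots$, we may add to register $k\bmod n$ the contents of any set of registers adjacent to it. The set may be empty.

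**Lemma 2.** *Suppose that at most $K$ steps can move the content of register $j$ to register $j+K$, for every $j\in\mathbb Z_n$. Then the ICP has a scalar binary code of rate $n$.*

The code is as follows. Start with the standard basis in the registers, and let $h_k$ be the content of register $k\bmod n$ just before step $k$. The server sends the $n$ bits
$$X=\sum_{k=0}^{K-1}\bigl(h_k\,x_k+h_{k+a}\,y_k\bigr).\tag{1}$$

If $n\mid K$, no register needs to change, and (1) is the coloring scheme of [5]. Otherwise we must rotate the registers, and $K$ is the time available for doing so.

**Example 1.** The $\overline{(2,1)}_8$-ICP has $n=5$ and $K=12$. Adding both adjacent registers at every step gives $h_{k+5}=h_k+h_{k+2}+h_{k+3}$. Over $\mathbb F_2$, the polynomial $(1+\xi^2)(1+\xi^3)$ divides $1+\xi^{12}$, so $h_{k+12}=h_k$. Hence $\overline R^*=5$, whereas Proposition 2 gives $5.5$.

## VI. Main Results

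The first theorem gives the optimal rate on all long rings with unequal gaps.

**Theorem 1.** *If $\theta=0$, or if $a_1>a_2$ and $m\ge Q+32$, then $\overline R^*=n$, and a scalar binary code achieves it. For all parameters, $\overline R^*\le 2K/\lfloor2m\rfloor$.*

**Example 2.** The $\overline{(10,9)}_{1000}$-ICP has $n=21$, $K=1020$ and $Q=10$. The scalar codes of [4], [5] have rate $30$. The vector code of [4] has rate $21.1875$ and splits each file into $48$ parts. Theorem 1 achieves the optimal rate $21$ with no splitting.

For large $Q$ and $\theta$ bounded away from zero, a shorter ring suffices.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $a_1>a_2$ and*
$$m\ge(1-\theta)Q+C(Q+1)^{2/3},$$
*then $\overline R^*=n$, and a vector binary code achieves it.*

The next theorem shows that the leading term $(1-\theta)Q$ is correct.

**Theorem 3.** *Let $G$ be a positive integer, $e=|2K/G-n|$ and $d=(e+\delta)/2$. Then*
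$$\overline R^*\ge n+e\left(1-\frac{\delta+(G+1)d}{b}\right).\tag{2}$$
*Consequently, for $a_1>a_2$,*
$$\overline R^*\ge n+\frac{\theta n}{5m}\left(1-\theta-\frac{m+5}{Q}\right).\tag{3}$$
*In particular, $\overline R^*>n$ if $a_1>a_2$, $\theta>0$ and $m<(1-\theta)Q-5$.*

Theorem 1 always gives $\overline R^*-n\le n/\lfloor 2m\rfloor$. So the excess rate has order exactly $n/m$ whenever $\theta$ and the last factor in (3) are bounded below by a positive constant.

**Example 3.** Keep the gaps of Example 2, but take $K=43$. With $G=4$, Theorems 1 and 3 give $21.2625\le\overline R^*\le21.5$.

**Corollary 1.** *Fix $a_1>a_2$, and let $K_0\ge n$ be the least integer such that $\overline R^*=n$ for all $K\ge K_0$. Then $n(Q-8)<K_0\le\lceil n(Q+32)\rceil$. Hence*
$$K_0=\frac{(a_1+a_2+2)^2}{2(a_1-a_2)}+O(a_1+a_2+2).$$

We now return to the MACC problem, where all blocks share the same $n$, $m$ and $\theta$.

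**Corollary 2.** *In the MACC setting of Section III, let $n=K-iL+1$ and $Q_0=(n-1)/2$.*

1. *For even $n$, $R_{\rm pair}=R_{\rm s}$ if and only if $\theta=0$.*
2. *For odd $n$, $R_{\rm pair}=R_{\rm s}$ if $\theta=0$ or $m\ge Q_0+32$, with binary codes and subpacketization $K$. Equality also holds if $m\ge(1-\theta)Q_0+C(Q_0+1)^{2/3}$. It fails if $\theta>0$ and $m<(1-\theta)Q_0-5$.*
3. *If $64\le m\le n/80$, then*
$$\frac{\theta}{800\,m^2}\le\frac{R_{\rm pair}}{R_{\rm s}}-1\le\frac1{m^2}.$$

In the range of part 3, with $\theta$ bounded away from zero, the bounds of [4] have a relative excess of order at least $1/m$. The loss inherent in separating the blocks is of order $1/m^2$.

## VII. Conclusions

For unequal gaps, the lower bound $a_1+a_2+2$ is the optimal rate on every long ring. On short rings it is attained only when $a_1+a_2+2$ divides $2K$. We located the transition to leading order for every residue of $K$. We have not determined what happens in the window between Theorems 2 and 3, or the exact rate below that window. It also remains open whether scalar codes reach the threshold of Theorem 2.

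## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In the problem $(ta,tb,tK)$, the users and files in one residue class modulo $t$ form a copy of the problem $(a,b,K)$. Coding these $t$ copies separately proves "$\le$".

Conversely, split $x_k$ into $t$ equal parts, indexed by $[tk,tk+t)$, and do the same with $y_k$. User $k$ then knows everything that any of the users $tk,\dots,tk+t-1$ of the scaled problem knows. So it can decode from any code for that problem. This proves "$\ge$" and the second claim. ∎

*Proof of Lemma 2.* Add idle steps to make exactly $K$. Just before step $k$, register $k+j$ holds $h_{k+j}$ for $0\le j<n$. Each step is invertible, so
$$h_k,\dots,h_{k+n-1}\text{ form a basis},\qquad h_k+h_{k+n}\in\operatorname{span}(h_{k+b},\dots,h_{k+a}).\tag{4}$$
The hypothesis gives $h_{K+j}=h_j$ for $0\le j<n$. Hence the $K$-periodic extension of the sequence satisfies (4) for all $k\in\mathbb Z$.

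User $k$ subtracts its known files from (1) and expands the remainder in the basis $h_k,\dots,h_{k+n-1}$. Its wanted files have the vectors $h_k$ and $h_{k+a}$. The other unknown $y_j$, and the $x_j$ with $k<j<k+a$, have basis vectors different from these two.

For $k-b<j<k$, (4) writes $h_j$ in terms of $h_{j+n}$ and $h_{j+b},\dots,h_{j+a}$. These indices lie in $(k+a,k+n)$ and $(k,k+a)$, respectively. So the coordinates of the remainder along $h_k$ and $h_{k+a}$ are exactly $x_k$ and $y_k$. ∎

## Appendix B. Proof of Theorem 1

All step counts below hold from any starting step, so they add under composition.

Consider a path or an even cycle of adjacent registers, with contents $u_j$ in order. An *update* at vertex $j$ replaces $u_j$ by $u_{j-1}+u_j+u_{j+1}$, where a missing neighbor counts as $0$. It exchanges the two *differences* $u_{j-1}+u_j$ and $u_j+u_{j+1}$. A *layer* updates some vertices of one parity. In a *layered circuit*, consecutive layers use opposite parities.

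**Lemma 3.** *Layered circuits with at most $\lambda$ layers, on disjoint paths and even cycles, can be executed simultaneously in $n+(\lambda-1)a$ steps. In particular, the contents of disjoint paths with at most $r$ vertices each can be reversed in $n+ra$ steps.*

*Proof.* Execute each update at the first step of its register that follows all earlier-layer updates at that vertex and its two neighbors. Every update then reads the same values as in the circuit.

We claim that layer $j$ is completed within $n+(j-1)a$ steps. An update with no predecessor occurs within $n$ steps. If its last predecessor is at a neighbor, it occurs at most $a$ steps after that predecessor. If its last predecessor is at the same vertex, it occurs $n\le2a$ steps later, and the predecessor is at least two layers earlier. The claim follows by induction.

Finally, $r+1$ full alternating layers reverse a path with $r$ vertices. This is the circuit in the proof of [10, Theorem 5.1]: the layers act as the odd–even transposition network that reverses the $r+1$ differences. ∎

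**Lemma 4.** *Any set of disjoint transpositions $(j,j+r)$ of registers, each with $1\le r\le\delta$, can be executed in $12n$ steps.*

*Proof.* Register $j+a$ is adjacent to both $j$ and $j+r$. Reversing the path $j,\ j+a,\ j+r$ executes the transposition and restores the middle register.

These paths have distinct middle vertices and disjoint pairs of ends. So two of them meet only if the middle of one is an end of the other. Their intersection graph therefore has an orientation with out-degrees at most one. Every subgraph then has a vertex of degree at most two, so the graph is 3-colorable. By Lemma 3, each color class takes at most $n+3a\le4n$ steps. ∎

**Lemma 5.** *If $\delta>0$, every reflection $j\mapsto c-j$ of $\mathbb Z_n$ can be executed in at most $13n+(Q+3)a$ steps.*

*Proof.* After shifting the origin, the reflection is $\rho(j)=\ell-1-j$ for some $\ell\in\{\lfloor b/2\rfloor,\lfloor b/2\rfloor+1\}$. Split the registers into the arcs
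$$I_1=[0,\ell),\quad I_2=[\ell,b),\quad I_3=[b,a+\ell),\quad I_4=[a+\ell,n).$$
The map $\rho$ reverses $I_1$ and $I_3$, and it exchanges $I_2$ with $I_4$ in reverse order.

Join two registers if they differ by $\pm a$ modulo $n$ and either one lies in each of $I_1,I_3$ or one lies in each of $I_2,I_4$. The components are the following paths, for $0\le j<\delta$:
$$b+j,\ \ j,\ \ b+j+\delta,\ \ j+\delta,\ \dots\qquad(\text{ending in }I_3),$$
$$\ell+j,\ \ a+\ell+j,\ \ \ell+j+\delta,\ \ a+\ell+j+\delta,\ \dots\qquad(\text{ending in }I_4).$$
Paths of the second kind may be empty. Both $I_1$ and $I_2$ have at most $\lfloor b/2\rfloor+1$ elements, so each path has at most $Q+3$ vertices. Let $\sigma$ reverse all these paths. By Lemma 3, it takes at most $n+(Q+3)a$ steps.

The reflection $\rho$ permutes the paths, so it commutes with $\sigma$. Hence $\rho\sigma$ is an involution.

Suppose that $j$ is the $r$th element from the left of its residue class modulo $\delta$ in the arc $I$. Then $\sigma(j)$ and $\rho(j)$ are each the $r$th element from the right of a residue class in $\rho(I)$. Both lie at a distance in $[(r-1)\delta,r\delta)$ from the right end of that arc. Thus $\rho\sigma$ moves every register by less than $\delta$, and Lemma 4 executes it in $12n$ steps. Applying $\sigma$ and then $\rho\sigma$ gives $\rho$. ∎

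*Proof of Theorem 1.* Let $\delta>0$. As in [14], write the rotation by $K$ as a product of two involutions, here $j\mapsto-j$ and $j\mapsto K-j$. Since $2Qa=Qn+b$, Lemma 5 executes the rotation in at most
$$26n+2(Q+3)a\le(Q+32)n$$
steps. So Lemma 2 applies when $m\ge Q+32$.

Now let $\theta=0$, with any $\delta\ge0$. If $n\mid K$, idle steps suffice. Otherwise $n$ is even, $K\equiv n/2\pmod n$ and $K\ge3n/2$. Registers $j$ and $j+n/2$ are adjacent. Adding the opposite register in each of the first $3n/2$ steps exchanges all such pairs, so Lemma 2 applies again.

For the general upper bound, let $G=\lfloor2m\rfloor\ge2$. By Lemma 1, assume that $G\mid K$. Increase $a$ to $2K/G-b$, which only removes side information. The new problem has $\theta=0$ and rate $2K/G$. ∎

## Appendix C. Proof of Theorem 2

Throughout this appendix, $\delta>0$. Call a bijection $\pi$ of $\mathbb Z$ *balanced* if
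$$\pi(j+n)=\pi(j)+n\ \text{ for all }j,\qquad \sum_{j=0}^{n-1}(\pi(j)-j)=0.$$
Balanced maps form a group, and each one induces a permutation of the registers.

**Lemma 6.** *Let $D$ be a positive integer. A balanced map with $|\pi(j)-j|\le D$ for all $j$ can be executed in $O(n(1+D/\delta))$ steps.*

*Proof.* First consider arbitrary permutations inside disjoint arcs of length at most $4D$. Cut each arc into groups of $\lceil\delta/2\rceil$ registers, and sort the contents by destination. Pad the last group with fictitious largest keys, which never move.

Odd–even transposition sort, with each comparison replaced by a merge of two neighboring groups, sorts $r$ groups in $r$ phases [15, Section 5.3.4, Exercises 37 and 38]. Each phase permutes inside disjoint arcs of at most $\delta+1$ registers. It is therefore a product of two involutions covered by Lemma 4. This gives the required bound for such permutations.

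This settles the lemma if $n\le4D$. Otherwise cut $\mathbb Z_n$ into arcs with lengths between $2D$ and $4D$. The net number of contents that $\pi$ moves across a cut is the same for all $n$ possible cuts. These numbers sum to the total displacement, so they are zero.

At each chosen cut, exchange the contents that must cross to the right with those that must cross to the left. These exchanges lie in disjoint arcs of length $2D$. Every content is now in its destination arc, and a permutation inside the arcs finishes the task. ∎

The next lemma moves two streams through each other at nearly one vertex per layer.

**Lemma 7.** *Let $p\ge2$, and let $\Lambda$ be a positive multiple of $4p$. Consider disjoint cycles of adjacent registers whose lengths are multiples of $4p$. In $\Lambda a+O(pn)$ steps we can simultaneously move the content of vertex $j$ of each cycle to*

- *$j+\Lambda$, if $j\bmod 2p\in(0,p)$;*
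- *$j-\Lambda$, if $j\bmod2p\in(p,2p)$;*
- *$j$, if $p\mid j$.*

*Proof.* Describe the state of a cycle by its *heights* $U_k=u_{kp}$ and its *payloads*
$$P_k=(u_{kp+j}+u_{kp})_{0<j<p}.$$
Let *packet* $k$ be the list of the $p$ differences between vertices $kp$ and $(k+1)p$. Packets $k-1$ and $k$ can be exchanged by $p^2$ updates. This exchanges $P_{k-1}$ with $P_k$, replaces $U_k$ by $U_{k-1}+U_k+U_{k+1}$, and leaves the other heights and payloads unchanged.

*Moving the payloads.* A *round* makes this exchange for all $k$ of one parity. Let $H_1$ and $H_0$ be the involutions that odd and even rounds induce on the heights. Perform $q=\Lambda/(2p)$ alternating rounds, starting with an odd one. Note that $q$ is even. Payloads with even index advance by $q$ places, and the others move back by $q$ places.

These rounds fit into fewer than $(q+1)p$ layers. To see this, unroll the cycle. Number the differences of the even packets consecutively by $\alpha\in\mathbb Z$, and those of the odd packets by $\beta\in\mathbb Z$, with packets $0$ and $1$ starting at $\alpha=0$ and $\beta=0$. Differences $\alpha$ and $\beta$ are exchanged exactly when
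$$0\le\lfloor\beta/p\rfloor-\lfloor\alpha/p\rfloor<q,$$
and this happens at vertex $\alpha+\beta+1$.

Put this update in layer $\beta-\alpha\in(-p,qp)$. Its immediate predecessors, when present, are $(\alpha,\beta-1)$ and $(\alpha+1,\beta)$, and both lie in the previous layer. The parities alternate, and the assignment is periodic around the cycle. By Lemma 3, the $q$ rounds take $\Lambda a/2+O(pn)$ steps.

*Restoring the heights.* The additions $u_j\leftarrow u_j+u_{j-1}$, performed for $j=r,\dots,2,1,2,\dots,r$, add $u_0$ to each of $u_1,\dots,u_r$. Call this a *cascade*. Cascades may run in either direction, and disjoint cascades of length $O(p)$ take $O(pn)$ steps together.

After the $q$ rounds, add $U_{k-1}+U_{k+1}$ to the vertices in $[kp,kp+p)$ for every even $k$. Three cascades do this: two forward from $(k-1)p$, of lengths $2p-1$ and $p-1$, and one backward from $(k+1)p$, of length $p$. Cascades of the same kind are disjoint for different even $k$.

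This correction applies $H_0$ to the heights and fixes the payloads. It cancels the effect of the last round on the heights, so their net transformation is $H_1H_0H_1\cdots H_1$. A palindromic product of involutions is its own inverse. Therefore, performing the rounds and the correction twice restores all heights, while each payload moves by $2qp=\Lambda$ vertices.

Finally, both before and after this procedure, add $u_{kp}$ to the following $p-1$ vertices for every $k$. The first addition turns the original contents into payloads, and the second turns the payloads back into contents. ∎

*Proof of Theorem 2.* By Theorem 1, assume that $\theta>0$. Write $K=Gn/2\pm\theta n/2$ with $G$ an integer. We treat the plus sign. For the minus sign, interchange "forward" and "backward" in the schedule and negate the displacements below.

Modulo $n/2$, a content can reach its destination by moving either $\theta n/2$ forward or $(1-\theta)n/2$ backward. We send a fraction $\theta$ of the contents backward, so that the net flow is zero.

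*Cycles.* Put $\nu=n/\delta=2Q+1$ and $p=\lceil\nu^{1/3}\rceil\ge2$. Let $c$ be the least multiple of $4p$ with $c\ge2\nu$. By Lemma 1, assume that $w=n/c$ and $2\theta w$ are integers. Since $w\le\delta/2$, we have $n/2+w\in[b,a]$.

For $0\le r<w$, take the cycle whose $j$th vertex is the register
$$r+j(n/2+w)=r+wj(c/2+1).$$
As $c/2+1$ is coprime to $c$, these cycles have length $c$ and partition the registers. Also $c/2+1\equiv1\pmod{2p}$.

Divide the registers into consecutive *cells* of length $2pw$, starting at $0$. Note that $n/2$ is a multiple of the cell length. Let $\Lambda$ be the least multiple of $4p$ with $(p-1)\Lambda\ge(1-\theta)c/2$. Then
$$\Lambda=O(p^2),\qquad(p-1)\Lambda=(1-\theta)c/2+O(p^2).\tag{5}$$
Lemma 7 acts identically on all cells. Each cell has $(p-1)w$ *forward* places, whose contents move by $\Lambda w$ registers. It has as many *backward* places, whose contents move by $-\Lambda w$, and it has $2w$ *fixed* places.

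*Schedule.* The *type* of a content is its initial position within its cell. Split the $2pw$ types into $p$ teams of size $2w$. In each team, call $2\theta w$ types *fast* and the other $2(1-\theta)w\ge w$ types *slow*.

We perform $p$ stages. Each stage applies one and the same permutation inside every cell, by Lemma 6, and then applies Lemma 7. Thus every cell always holds one content of each type.

In stage $r$, team $r$ is put in the fixed places. Every other team receives $w$ forward and $w$ backward places. Its forward places go to the next $w$ of its slow types in a fixed cyclic order, and its remaining types take the backward places.

A fast type moves backward $p-1$ times. A slow type moves forward $f$ times and backward $p-1-f$ times, where
$$\left|f-\frac{p-1}{2(1-\theta)}\right|\le1.$$
The permutations inside the cells add at most $2p^2w$ to any displacement. By (5), the stages execute a balanced map $\pi$ with $|\pi(j)-\tau(j)|=O(p^2w)$, where
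$$\tau(j)=\begin{cases}j+\theta n/2,&j\text{ slow},\\ j-(1-\theta)n/2,&j\text{ fast}.\end{cases}$$

*Final correction.* The fast positions have density $\theta$ and are invariant under translation by $n/2$. So $\tau$ is a bijection and is balanced. By Lemma 6, we can execute $\tau\pi^{-1}$ in $O(p^2n)$ steps.

Now $\tau(j)\equiv j+K\pmod{n/2}$. The contents not yet at their destinations are either all the fast ones or all the slow ones. They occupy opposite pairs of registers, which Lemma 3 exchanges in $O(n)$ steps.

We have executed the rotation by $K$. Using (5), $c/2\le\nu+2p$ and $\nu a=n(Q+1)$, the total number of steps is
$$p\Lambda a+O(p^2n)=(1-\theta)\nu a+O(p^2n)=n\left[(1-\theta)Q+O\bigl((Q+1)^{2/3}\bigr)\right].$$
For a suitable $C$ this is at most $K$, and Lemmas 1 and 2 complete the proof. ∎

## Appendix D. Proof of Theorem 3

Put $\gamma=b-\delta-(G+1)d$. If $e=0$ or $\gamma\le0$, then (2) follows from Proposition 1, so assume that $e,\gamma>0$. Both sides of (2) scale linearly, so by Lemma 1 we may assume that $G\mid K$. Set
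$$s=\begin{cases}a,&n>2K/G,\\-b,&n<2K/G.\end{cases}$$
Then $d=a-K/G$ in the first case, and $d=K/G-b$ in the second. So $d$ and $\gamma$ are positive integers, and $s-d=\pm K/G$.

Fix any code, write its rate as $n+\epsilon$, and let $g$ be as in Section IV. Put $E[u,v)=x_{[u,v)}\cup y_{[u,v)}$.

**Step 1: independent sets.** Call $S$ *independent* if $g(S)=|S|$. By (G1), subsets of independent sets are independent. The set $x_{[k,k+a)}\cup y_{[k,k+b)}$ is independent, by (G2) applied to users $k,k+1,\dots$ in turn. So is $x_{[k-b,k)}\cup y_{[k-a,k)}$, using users $k-1,k-2,\dots$. In particular,
$$g(E[u,v))=2(v-u)\qquad\text{for }0\le v-u\le b.\tag{6}$$

**Step 2: alignment.** For $0\le v-u\le b$, define
$$\mathsf L(u,v)=x_{[u,v)}\cup y_{[u-\delta,v)},\qquad\mathsf R(u,v)=x_{[u+b,v+a)}\cup y_{[u+b,v+b)}.$$
Both sets are independent by Step 1, and both have size $2(v-u)+\delta$. No user in $[v,u+b)$ knows any file of
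$$\mathsf L\cup E[v,u+b)\cup\mathsf R=x_{[u,v+a)}\cup y_{[u-\delta,v+b)}.$$
Removing the files wanted by these users with (G2) gives
$$g(\mathsf L\cup\mathsf R)\le n+\epsilon-2(u+b-v)=2(v-u)+\delta+\epsilon.$$
Hence $g(\mathsf L\mid\mathsf R)\le\epsilon$ and $g(\mathsf R\mid\mathsf L)\le\epsilon$.

Now let $\delta\le v-u\le b$. We have the following inclusions.

- $E[u,v)$ contains $\mathsf L(u+\delta,v)$. The set $\mathsf R(u+\delta,v)$ contains $E[u+a,v+b)$, and all but $\delta$ files of $E[u+a,v+a)$.
- $E[u,v)$ contains $\mathsf R(u-b,v-a)$, and $\mathsf L(u-b,v-a)$ contains $E[u-b,v-a)$.
- $E[u,v)$ contains all but $\delta$ files of $\mathsf R(u-b,v-b)$, and $\mathsf L(u-b,v-b)$ contains $E[u-b,v-b)$.

Define $E_t[u,v)=E[u+t(s-d),\,v+t(s-d))$, which has period $G$ in $t$. For either value of $s$, and for $\delta\le v-u\le b$, the inclusions give
$$g\bigl(E_{t+1}[u+d,v+d)\mid E_t[u,v)\bigr)\le\epsilon+\delta,\tag{7}$$
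$$g\bigl(E_{t+1}[u+d,v+d-\delta)\mid E_t[u,v)\bigr)\le\epsilon,\tag{8}$$
$$g\bigl(E_{t-1}[u-d+\delta,v-d)\mid E_t[u,v)\bigr)\le\epsilon.\tag{9}$$

**Step 3: a periodic cut.** We measure the flow of information across the set
$$T=\bigcup_{t=0}^{G-1}E_t[0,d).$$
Put $A=\lfloor G/2\rfloor d$ and $B=\lceil G/2\rceil d+\delta$, so that $A+B+d+\gamma=b$. We claim that, for every $t$,
$$g\bigl(T\mid E_t[-A,B)\bigr)\le G\epsilon.\tag{10}$$

Starting from $E_t[-A,B)$, repeated use of (8) and (9) reaches the sets
$$E_{t+j}[-A+jd,\ B+j(d-\delta)),\qquad0\le j\le\lfloor G/2\rfloor,$$
$$E_{t-j}[-A+j(\delta-d),\ B-jd),\qquad0\le j\le\lceil G/2\rceil-1.$$
Since $\delta\le2d$, each displayed interval contains $[0,d)$. The lengths start at $A+B\le b$, drop by $\delta$ at each use, and stay positive, so every use is valid. The subscripts cover all residues modulo $G$, so these sets cover $T$. There are $G-1$ uses in total, and the chain rule proves (10).

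**Step 4: distant files say little about the cut.** Let $\phi_t(v)=g(T\mid E_t[0,v))$. We claim that
$$\phi_t(v)-\phi_t(v')\le G\epsilon\qquad\text{for }B\le v\le v'\le b-A.\tag{11}$$
Write $Z=E_t[-A,0)$, $Y=E_t[0,v)$ and $F=E_t[v,v')$. By (6), their union is independent. The chain rule therefore gives
$$\phi_t(v)-\phi_t(v')=|F|-g(F\mid Y\cup T).$$
By submodularity and (10),
$$g(F\mid Y\cup T)\ge g(F\mid Z\cup Y\cup T)\ge g(F\mid Z\cup Y)-g(T\mid Z\cup Y)\ge|F|-G\epsilon.$$
This proves (11).

**Step 5: the flow.** Let $B\le v<B+\gamma$. Since $T$ contains $E_{t+1}[0,d)$, inequality (7) gives
$$g\bigl(T\cup E_{t+1}[0,v+d)\bigr)\le g\bigl(T\cup E_t[0,v)\bigr)+\epsilon+\delta.$$
Subtract $2(v+d)$ from both sides, and use (6) and $2d-\delta=e$. We obtain
$$\phi_{t+1}(v+d)\le\phi_t(v)+\epsilon-e.$$
Sum this over $v\in[B,B+\gamma)$ and over one period of $t$. By periodicity, telescoping and (11),
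$$
\begin{aligned}
G\gamma(e-\epsilon)&\le\sum_{t=0}^{G-1}\sum_{v=B}^{B+\gamma-1}\bigl(\phi_t(v)-\phi_t(v+d)\bigr)\\
&=\sum_{t=0}^{G-1}\sum_{j=0}^{d-1}\bigl(\phi_t(B+j)-\phi_t(B+\gamma+j)\bigr)\le G^2d\,\epsilon .
\end{aligned}
$$
Thus $\epsilon\ge e\gamma/(\gamma+Gd)\ge e\gamma/b$, which proves (2).

**Step 6: proof of (3).** Put $\eta=(1-\theta)Q-m-5$. By Proposition 1, we may assume that $\eta>0$. Choose $G$ to be an integer nearest to $2m$. Then $2\le G\le2m+\frac12\le\frac52m$, and so $e=\theta n/G\ge2\theta n/(5m)$.

Using $n=(2Q+1)\delta$ and $\theta\le\frac12$, we get
$$
\begin{aligned}
\frac\gamma\delta&=Q-1-\Bigl(1+\frac1G\Bigr)\Bigl(\frac G2+\theta Q+\frac\theta2\Bigr)\\
&\ge\Bigl(1-\frac1G\Bigr)(1-\theta)Q-\frac G2-\frac{15}8 .
\end{aligned}
$$
Since $(1-\theta)Q\ge G/2+19/4+\eta$ and $G\ge2$, the last expression is at least $\eta/2$. Hence $e\gamma/b\ge\theta n\eta/(5mQ)$, which is (3). ∎

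## Appendix E. Proofs of the Corollaries

*Proof of Corollary 1.* The upper bound follows from Theorem 1. The lower bound is trivial if $Q<8$.

For $Q\ge8$, take $K=(\lfloor Q\rfloor-7)n+1>n(Q-8)$. Then $\theta=2/n$ and $\theta Q<1$, so
$$m<Q-6<(1-\theta)Q-5.$$
Theorem 3 gives $\overline R^*>n$, and hence $K_0>K$. Finally, $nQ=n^2/(2\delta)-n/2$. ∎

*Proof of Corollary 2.* The optimal rate of the middle column is $\frac12\overline R^*(n/2,n/2,K)$. Indeed, the ICP with $a=b$ is the same column with every file doubled in size. The lower bounds on the blocks therefore sum to $n(n-1)/2$. Thus $R_{\rm pair}=R_{\rm s}$ exactly when every block meets its lower bound. By Theorem 1, this holds when $\theta=0$.

For part 1, let $\theta>0$. Apply (2) with $a=b=n/2$ and with $G\ge2$ nearest to $2m$. Then $e>0$ and $(G+1)d=(1+1/G)\theta b\le3b/4$. So the middle column exceeds its lower bound.

For part 2, every block has $\delta\ge1$ and $Q\le Q_0$, and the block with $\delta=1$ has $Q=Q_0$. The claims follow from Theorems 1, 2 and 3.

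For the upper bound in part 3, a block with $\delta\ge n/m$ has $Q\le m/2\le m-32$, so it has no excess. The values of $\delta$ are distinct and have the same parity, so at most $n/(2m)+1$ blocks remain. By Theorem 1, each has excess at most $n/(2m-1)$. Hence
$$\frac{R_{\rm pair}}{R_{\rm s}}-1\le\frac{n+2m}{m(2m-1)(n-1)}\le\frac1{m^2}.$$

For the lower bound, at least $\lfloor n/(40m)\rfloor\ge n/(80m)$ blocks have $1\le\delta\le n/(20m)$. Each of them has $Q\ge10m-\frac12\ge4(m+5)$, so its excess is at least $\theta n/(20m)$ by (3). Summing these excesses and dividing by $n(n-1)/2$ gives at least $\theta/(800m^2)$. ∎
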